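\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Depth for SVD-Free Estimation in Rotationally Invariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many matrix--vector products are needed to recover the input of an $L$-layer network with rotationally invariant weights. Such products are the only access to the weights needed by ML-RI-GAMP, a message passing algorithm designed to avoid the singular value decomposition (SVD). We show that their number is superlinear in $L$ already for noiseless linear networks of constant width, which the SVD inverts in one pass. For Gaussian weights, mean squared error $\eps$ requires $(2/3-o(1))L^3/\eps$ products as $L\to\infty$ and $\eps\to0$, while ML-RI-GAMP uses at most $L^2(L+1)/\eps$. Thus, it can be improved by at most a factor $3/2$. For well-conditioned weights with a regular spectrum, we find an all-or-nothing transition at $cL^2$ products, with an explicit constant $c$. Finally, $O(L^3\log L)$ products suffice for every spectrum without an atom at zero, and the exponent $3$ is optimal when the singular values have a positive, bounded density near zero. The lower bounds hold in the large system limit, for all adaptive algorithms with unlimited computation between products.
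\end{abstract}

\section{Introduction}

We study the recovery of the input of the network
\begin{equation}\label{model}
\bx^{\ell+1}=\bA_\ell\bx^\ell,\qquad \ell\in[L]:=\{1,\ldots,L\},
\end{equation}
from its output $\by=\bx^{L+1}$. The weights $\bA_\ell\in\mathbb R^{n\times n}$ are independent and rotationally invariant. This is the simplest instance of inference with a deep generative prior, for which multi-layer approximate message passing (AMP) \cite{manoel} and multi-layer vector AMP (ML-VAMP) \cite{pandit} were developed. The latter needs the SVD of each layer. Xu, Hou, Liang and Mondelli \cite{xu} proposed ML-RI-GAMP, which only multiplies vectors by $\bA_\ell$ and $\bA_\ell^T$. They proved its state evolution, and found in two-layer experiments that it is about as accurate as ML-VAMP and much faster. Their complexity comparison concerns the width $n$, and it leaves open what avoiding the SVD costs in terms of the \emph{depth}. Model \eqref{model} isolates this question: given the SVDs, one inverts the layers one after the other, so the work is linear in $L$.

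The closest lower bounds concern a single matrix. AMP is optimal among first order methods for Gaussian designs \cite{cmw,mw}, and there is an analogue for spiked matrices with rotationally invariant noise \cite{dlm}. Solving one linear system of condition number $\kappa$ takes $\Omega(\kappa\log(1/\eps))$ products, as shown by Derezi\'nski, Epperly and Meyer \cite{dem} (see also \cite{bhsw,shamir}). Even if summed over the layers, such bounds are linear in $L$. Algorithms for systems given as a product of two factors appear in \cite{mnr}. The effect of depth on noise sensitivity, with unrestricted access to the weights, is studied in \cite{mp}.

In this paper, we show that the number of products is quadratic or cubic in $L$, depending on the spectrum near zero. We determine it asymptotically for well-conditioned weights, within a factor $3/2$ for Gaussian weights, and up to logarithms for a class of spectra that reach zero. To our knowledge, no lower bound superlinear in the depth was known.

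At the technical level, we reduce arbitrary algorithms to Krylov methods by a random rotation, following the idea of \cite{ws,chewi}, and we analyze those in Voiculescu's free product space \cite{vdn}. The main new step is to show that accuracy spreads through the layers by diffusion, whatever the order of the products. A similar cubic cost of controlled diffusion on a path underlies the maximum overhang problem \cite{overhang,fpr}.

\section{Matrix--vector algorithms}\label{sec:alg}

An \emph{algorithm with $N$ products} receives $\by$ and the singular values of all the weights. It then makes $N$ queries and outputs an estimate $\hat\bx$. A query is either a forward product $\bv\mapsto\bA_\ell\bv$, denoted by $\sF_\ell$, or a backward product $\bv\mapsto\bA_\ell^T\bv$, denoted by $\sB_\ell$. The layer, the direction, the vector $\bv$ and the output are arbitrary measurable functions of the past and of a random seed. The sequence of letters $\sigma=(\sigma_1,\ldots,\sigma_N)$ that results is the \emph{schedule}.

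This class contains ML-RI-GAMP with any denoisers, since its free cumulants are functions of the singular values. One iteration of it has the schedule $\sB_1\sF_1\sB_2\sF_2\cdots\sB_L\sF_L$.

For Gaussian weights, we use the following instance of ML-RI-GAMP. It keeps scalars $a_\ell,b_\ell$, which are the precisions of the forward and backward messages about $\bx^\ell$. Initially, $a_1=\cdots=a_{L+1}=1$, $b_1=\cdots=b_L=0$ and $b_{L+1}=\infty$. The updates are
\begin{equation}\label{eq:SE}
\sF_\ell:\ a_{\ell+1}\leftarrow a_\ell+b_\ell,\qquad
\sB_\ell:\ \frac1{b_\ell}\leftarrow\frac1{a_{\ell+1}}+\frac1{b_{\ell+1}}.
\end{equation}
All vectors start at zero and are updated after the scalars:
\begin{equation}\label{eq:AMP}
\begin{aligned}
\sF_\ell:\ &\hat\bx^\ell\leftarrow\frac{a_\ell\br^\ell+\bh^\ell}{a_\ell+b_\ell},\quad
\br^{\ell+1}\leftarrow\bA_\ell\hat\bx^\ell-\frac{\bv^\ell}{a_\ell+b_\ell},\\
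\sB_\ell:\ &\bv^\ell\leftarrow\frac{a_{\ell+1}(\bh^{\ell+1}-b_{\ell+1}\br^{\ell+1})}{a_{\ell+1}+b_{\ell+1}},\\
&\bh^\ell\leftarrow\bA_\ell^T\bv^\ell+b_\ell\hat\bx^\ell.
\end{aligned}
\end{equation}
In the last layer, $\bv^L\leftarrow a_{L+1}(\by-\br^{L+1})$. The output is $\hat\bx^1$. Up to scaling, these are the posterior mean denoisers based on the latest iterates, as in \cite{manoel}.

\section{Complexity as a function of the depth}

\subsection{Model assumptions}\label{sec:ass}

We take $\bx^1\sim\mathcal N(0,\bs I_n)$ and $\bA_\ell=\bs O_\ell^T\bs\Lambda_\ell\bs Q_\ell$, where $\bs O_\ell,\bs Q_\ell$ are Haar orthogonal, $\bs\Lambda_\ell$ is diagonal, and all these objects are independent. The singular values are bounded by a constant with high probability. In each layer, their empirical distribution converges weakly, in probability, to the law of a variable $\Lambda$ with $\E\Lambda^2=1$ and $\mathbb P(\Lambda=0)=0$.

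We assume that $\Lambda$ has infinite support. If it takes only $j$ values, then $1/\Lambda$ is an odd polynomial in $\Lambda$ of degree at most $2j-1$, and $(2j-1)L$ products suffice.

For $\eps\in(0,1)$, let $N_L(\eps)$ be the least $N$ such that some sequence of algorithms with $N$ products satisfies
\[
\lim_{n\to\infty}\mathbb P\big(\tfrac1n\|\hat\bx-\bx^1\|^2>\eps+\xi\big)=0\quad\text{for all }\xi>0.
\]
As in \cite{xu}, the limit $n\to\infty$ is taken first. The trivial estimate $\hat\bx=0$ has error $1$.

Let $\lambda=\pm\Lambda$, with an independent fair sign. Its orthonormal polynomials $\pi_0=1$, $\pi_1=\lambda$, $\ldots$ have the parity of their index and satisfy
\begin{equation}\label{eq:three}
\lambda\pi_k=\beta_{k+1}\pi_{k+1}+\beta_k\pi_{k-1},
\end{equation}
with $\beta_0=0$ and $\beta_k>0$ for $k\ge1$. We write $[f]_k=\E[f\pi_k]$ and $K_d=\sum_{k\le d}\pi_k(0)^2$. By Cauchy--Schwarz,
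\begin{equation}\label{eq:K}
1/K_d=\min\{\E f(\lambda)^2:\ \deg f\le d,\ f(0)=1\}.
\end{equation}
This is the error of the best polynomial solver with $d-1$ products for a single layer.

\subsection{Main results}

\begin{theorem}[Gaussian weights]\label{thm:gauss}
Let the weights have i.i.d.\ $\mathcal N(0,1/n)$ entries. For all $L\ge1$ and $\eps\in(0,1)$,
\[
\frac{2L^3+L}{3}\Big(\frac1\eps-1-\log\frac1\eps\Big)-L\le N_L(\eps)\le\frac{L^2(L+1)}{\eps}.
\]
The upper bound is achieved by ML-RI-GAMP, whose limiting error after $T$ iterations is at most $\frac{L(L+1)}{2(T+L)}$.
\end{theorem}

The ratio of the two bounds tends to $3/2$ as $L\to\infty$ and $\eps\to0$. No choice of denoisers, memory, damping or order of updates can gain more than this factor.

\begin{theorem}[Well-conditioned weights]\label{thm:gap}
Suppose that $\Lambda$ is bounded away from zero, and that $\frac1d\log K_d\to\gamma\in(0,\infty)$. Fix $\eps_0<1$. Then, as $L\to\infty$, uniformly in $\eps\in(0,\eps_0]$,
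\[
N_L(\eps)=\frac{1+o(1)}{\gamma}\Big(\frac{L^2}{2}\log\E[\Lambda^{-2}]+L\log\frac1\eps\Big).
\]
If $\Lambda$ is supported on an interval $[\lambda_0,\kappa\lambda_0]$ with $\lambda_0>0$, and has a density bounded below there, then the assumption holds with $\gamma=\log\frac{\kappa+1}{\kappa-1}$.
\end{theorem}

The second term is the cost of $L$ separate linear systems. The first is the cost of depth. It is positive by Jensen's inequality, and it does not depend on $\eps$. Hence, there is an all-or-nothing transition at $cL^2$ products, where $c=\log\E[\Lambda^{-2}]/(2\gamma)$. For fixed $\xi>0$, the best error with $(c-\xi)L^2$ products tends to the trivial value $1$. With $(c+\xi)L^2$ products, it is exponentially small in $L$.

\begin{theorem}[General spectra]\label{thm:edge}
Fix the law of $\Lambda$ and $\eps\in(0,1)$, and let $L\to\infty$.

(a) We always have $N_L(\eps)=O(L^3\log L)$.

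(b) Suppose that, near zero, $\Lambda$ has a density between two positive multiples of $x^{\alpha-1}$, for some $\alpha\in(0,2)$. Then $N_L(\eps)=\Omega(L^3/\log^2L)$.
\end{theorem}

The lower bounds remain valid if independent noise is added to $\by$, because an algorithm can add such noise itself.

\subsection{Proof sketch}

Complete proofs are in the appendix. Appendix \ref{app:gen} attaches precisions $a_\ell,b_\ell$ to every schedule and spectrum. Appendix \ref{app:pfgen} shows that they bound the error of every algorithm, by constructing an input that the schedule cannot detect.

The ratios $s_\ell=b_\ell/a_\ell$ are nondecreasing in $\ell$, and a nontrivial error forces $\log b_\ell$ to be of order $\ell$. In total, the log-precisions must thus grow by order $L^2$. While the ratios stay bounded, an increment $x$ of $\log a_\ell$ dissipates about $x^2$ units of an energy of size $O(L)$. So $N$ products give a growth of order $\sqrt{NL}$, and $N$ must be of order $L^3$ (Appendix \ref{app:diff}).

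The only way around this bound is to make the ratios very large. If the spectrum reaches zero as in Theorem \ref{thm:edge}(b), they remain polynomial in $N$, which saves only logarithms (Appendix \ref{app:edge}). If there is a gap, they can be exponentially large. Each product then gains at most about $\gamma$, which gives the quadratic law (Appendix \ref{app:gap}). For Gaussian weights, an explicit potential yields the constant $2/3$ (Appendix \ref{app:gauss}).

\section{Examples}

We evaluate the results for the two ensembles simulated in \cite{xu}, taken square, and for a well-conditioned one.

\emph{(i) Gaussian entries.} For $\eps=0.01$, a single layer needs at most $200$ products. A network of $20$ layers needs more than $5\cdot10^5$, and ML-RI-GAMP uses at most $8.4\cdot10^5$.

\emph{(ii) $\Lambda\sim\sqrt6\,\mathrm{Beta}(1,2)$.} Theorem \ref{thm:edge} applies with $\alpha=1$, so $N_L(\eps)=L^{3+o(1)}$. With any denoisers, ML-RI-GAMP needs $\Omega(L^2/\log^2L)$ iterations.

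\emph{(iii) $\Lambda$ uniform on $[\lambda_0,\kappa\lambda_0]$.} The normalization $\E\Lambda^2=1$ gives $\E\Lambda^{-2}=(\kappa^2+\kappa+1)/(3\kappa)$. The transition is at about $0.07L^2$ products for $\kappa=2$, and at about $3.26L^2$ for $\kappa=10$.

\section{Concluding remarks}

Avoiding the SVD saves a factor $n$, but on the networks studied here it costs a factor of order $L$ or $L^2$. For Gaussian weights, ML-RI-GAMP pays nearly the least possible price. Our results concern linear networks, so they limit any guarantee for the full model of \cite{xu}, but they do not determine the complexity for a given nonlinear activation or for expanding layers. We also leave open the exact constant in Theorem \ref{thm:gauss}, the logarithms in Theorem \ref{thm:edge}, and the regime where $L$ grows with $n$.

\begin{thebibliography}{99}
\bibitem{manoel} A. Manoel, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Multi-layer generalized linear estimation,'' in \emph{ISIT}, 2017.
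\bibitem{pandit} P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, ``Inference with deep generative priors in high dimensions,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{xu} Y. Xu, T. Hou, S. Liang, and M. Mondelli, ``Approximate message passing for multi-layer estimation in rotationally invariant models,'' arXiv:2212.01572.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{COLT}, 2020.
\bibitem{mw} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101.
\bibitem{dlm} R. Dudeja, S. Liu, and J. Ma, ``Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise,'' arXiv:2405.18081.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842.
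\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{COLT}, 2020.
\bibitem{shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874.
\bibitem{mnr} A. Ma, D. Needell, and A. Ramdas, ``Iterative methods for solving factorized linear systems,'' arXiv:1701.07453.
\bibitem{mp} S. Matzberger and J. Prochno, ``The information cost of depth in random ReLU networks,'' arXiv:2612.30696.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' arXiv:2304.02599.
\bibitem{vdn} D. Voiculescu, K. Dykema, and A. Nica, \emph{Free Random Variables}. AMS, 1992.
\bibitem{overhang} M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, 2009.
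\bibitem{fpr} L. Florescu, Y. Peres, and M. Z. R\'acz, ``Optimal control for diffusions on graphs,'' arXiv:1703.09892.
\bibitem{mamp} L. Liu, S. Huang, and B. M. Kurkoski, ``Memory AMP,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{cs} B. Collins and P. \'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, 2006.
\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\end{thebibliography}

\appendix

\subsection{General recursion}\label{app:gen}

Fix a schedule $\sigma$ of length $N$. For $t\in\{-1,\ldots,N\}$ and a letter $\mathsf C$, let $t\ominus\mathsf C=i-1$, where $i$ is the largest index with $i\le t$ and $\sigma_i=\mathsf C$. If there is no such index, let $t\ominus\mathsf C=-1$.

Set $a_\ell(-1)=1$ and $b_\ell(-1)=0$ for $\ell\in[L+1]$. For $t\ge0$, set $a_1(t)=1$ and $b_{L+1}(t)=\infty$, with $\infty\cdot0=0$. The other values are minima, over polynomials $f$, of
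\begin{equation}\label{eq:cost}
\sum_{k\ge1}\Big(a_\ell(t_k)[f]_k^2+b_{\ell+1}(t_k)[\lambda f]_k^2\Big),
\end{equation}
where $t_0=t$ and $t_k=t_{k-1}\ominus\mathsf C_k$. Namely, for $\ell\in[L]$:
\begin{itemize}
\item $b_\ell(t)$ is the minimum over even $f$ with $[f]_0=1$, for $(\mathsf C_1,\mathsf C_2,\ldots)=(\sB_\ell,\sF_\ell,\sB_\ell,\ldots)$;
\item $a_{\ell+1}(t)$ is the minimum over odd $f$ with $[\lambda f]_0=[f]_1=1$, for $(\mathsf C_1,\mathsf C_2,\ldots)=(\sF_\ell,\sB_\ell,\sF_\ell,\ldots)$.
\end{itemize}
The times $t_k$ decrease strictly until they reach $-1$. Hence, the recursion is well defined, and each minimum is that of a finite least squares problem. It is finite also for $\ell=L$, since \eqref{eq:three} lets us make any finite set of coefficients $[\lambda f]_k$, $k\ge1$, vanish. The formulas hold for $t=-1$ too, with minimizers $f=1$ and $f=\lambda$.

At time $0$, we have $a_\ell=1$ for all $\ell$, and $b_\ell=0$ for $\ell\le L$. By induction, all variables are nondecreasing in $t$. Step $t$ can change only $a_{\ell+1}$ if $\sigma_t=\sF_\ell$, and only $b_\ell$ if $\sigma_t=\sB_\ell$. Throughout, we write
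\[
s_\ell=b_\ell/a_\ell,\qquad z_\ell=b_{\ell+1}/a_\ell,\qquad s_*=1/\eps-1.
\]

\begin{theorem}\label{thm:gen}
There is a schedule of length $N_L(\eps)$ at the end of which $s_1\ge s_*$. The same holds after prefixing any letters to it.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:pfgen}

\emph{Step 1: the limiting space.} Consider the path with vertices $1,\ldots,L+1$, where edge $\ell$ joins $\ell$ and $\ell+1$. An \emph{up} step across edge $\ell$ stands for $\bA_\ell$, and a \emph{down} step for $\bA_\ell^T$. For a walk $w$, let $\bs M_w$ be the product of these matrices, with the first step acting first.

Let $\mathcal H$ be the span of the symbols $\bs M_w$, over walks that start at vertex $1$. Walks with different endpoints are declared orthogonal. Otherwise, $\langle\bs M,\bs M'\rangle=\tau(\bs M^T\bs M')$, where $\tau$ is the limiting normalized trace of Lemma \ref{lem:free}. This is also the limit of $\frac1n\langle\bs M\bx^1,\bs M'\bx^1\rangle$, so we identify the vector $\bs M\bx^1$ with $\bs M\in\mathcal H$.

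Let $\bH_\ell=\left(\begin{smallmatrix}0&\bA_\ell^T\\ \bA_\ell&0\end{smallmatrix}\right)$ act on the vertices $\ell$ and $\ell+1$. Split a walk $w$ into maximal runs on a single edge. In $\bs M_w$, replace each run of length $k$ on edge $\ell$ by the corresponding block of $\pi_k(\bH_\ell)$, and call the result $e_w$.

Each such block has trace zero in the limit. For even $k$, this is because $\E\pi_k=0$; for odd $k$, it follows from the symmetry $\bA_\ell\to-\bA_\ell$. In the same way, blocks on the same edge with the same starting vertex are orthonormal. By \eqref{eq:free}, the $e_w$ form an orthonormal basis of $\mathcal H$. The change of basis is triangular, so the $\bs M_w$ are linearly independent.

An \emph{$\ell$-head} is a walk that ends at $\ell$ or $\ell+1$ and whose last step, if any, is not on edge $\ell$. Its \emph{$\ell$-chain} consists of the walks obtained by appending $k\ge0$ steps on edge $\ell$; we call $k$ the position. The $\ell$-chains partition the walks ending at $\ell$ or $\ell+1$. If position $k$ is identified with $\pi_k$, then $\bH_\ell$ acts on each $\ell$-chain as multiplication by $\lambda$. By \eqref{eq:three}, it either appends a step or deletes the last one. In particular, $\bs M_w$ is a combination of vectors $e_{w'}$ such that the steps of $w'$ are a subsequence of those of $w$.

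\emph{Step 2: reduction to polynomials.} Let $\bs V_1,\ldots,\bs V_{L+1}$ be new independent Haar matrices. The network with input $\bs V_1^T\bx^1$ and weights $\bs V_{\ell+1}^T\bA_\ell\bs V_\ell$ has the same law and singular values as the original one. Run the algorithm on it, and condition on the original network and the seed.

The observation is an evaluation of $\bs V_{L+1}^T$ at $\by$. Each query evaluates some $\bs V_\ell$, multiplies the result by an original weight or its transpose, and then evaluates $\bs V_{\ell\pm1}^T$. Let $\mathcal W_\ell$ be the span of the outputs of $\bs V_\ell$ and the inputs of $\bs V_\ell^T$ so far. By Lemma \ref{lem:haar}, the component of a new value $\bs V_\ell\bv$ in $\mathcal W_\ell^\perp$ has a known length and a uniform direction. We can generate this direction by projecting a fresh standard Gaussian vector $\bs g$, and then $\bs V_\ell\bv\in\mathcal W_\ell+\mathbb R\bs g$. We reserve one such $\bs g$ for each time and vertex, and we treat $\bs V_1\hat\bx$ as a last evaluation.

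By induction, $\bs V_1\hat\bx$ lies in the span of the vectors $\bs M_w\by$ and $\bs M_w\bs g$. Here, $w$ goes from the vertex of $\by$ or $\bs g$ to vertex $1$, and its steps are a subsequence of $\sigma$. Write $\bs\Pi=\bA_L\cdots\bA_1$, so that $\by=\bs\Pi\bx^1$.

By Step 1 and Lemma \ref{lem:free}, the normalized Gram matrix of these vectors has a nonsingular limit. (Step 1 applies equally to walks from any starting vertex.) Moreover, the vectors $\bs M_w\bs g$ become orthogonal to $\bx^1$ and to the $\bs M_w\by$. The squared distance of $\bx^1$ from the span, divided by $n$, thus converges in probability to
\[
\eps_\sigma=\min_{\bs P}\|\bs I-\bs P\bs\Pi\|_{\mathcal H}^2.
\]
The minimum is over combinations of the $\bs M_w$ with $w$ a walk from $L+1$ to $1$ that is a subsequence of $\sigma$. There are finitely many schedules, so the convergence holds for all of them at once. Hence, some $\sigma$ of length $N_L(\eps)$ has $\eps_\sigma\le\eps$. Prefixing letters cannot increase $\eps_\sigma$. It remains to prove that, for every schedule of length $N$,
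\begin{equation}\label{eq:dual}
\eps_\sigma\ge1/(1+b_1(N)).
\end{equation}

\emph{Step 3: a dual certificate.} As $\tau$ is a trace, $\|\bs I-\bs P\bs\Pi\|=\|\bs I-\bs\Pi^T\bs P^T\|$. The walks in $\bs P^T$ start at $1$ and read the schedule backwards. Accordingly, we give a clock to each walk from $1$. The empty walk has clock $N$. An up step across edge $\ell$ changes the clock $t$ into $t\ominus\sB_\ell$, and a down step changes it into $t\ominus\sF_\ell$. The clock is nonnegative exactly when the letters used are a subsequence of the reversed schedule. By the end of Step 1, $\bs P^T$ is a combination of vectors $e_w$ with nonnegative clocks.

We define $\varphi=\sum_w\varphi(w)e_w$ by induction on the number of runs, starting from $\varphi(\emptyset)=1$. Let $w$ be an $\ell$-head with clock $t$. Let $f$ be the minimizer for $b_\ell(t)$ if $w$ ends at $\ell$, and for $a_{\ell+1}(t)$ if it ends at $\ell+1$. Position $k\ge1$ of its chain has the clock $t_k$ of \eqref{eq:cost}. We give it the value $\varphi(w)[f]_k$ if it ends at $\ell$, and $\varphi(w)[\lambda f]_k$ if it ends at $\ell+1$. By the normalization of $f$, the same formula holds for $k=0$.

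The support of $\varphi$ is finite. Indeed, each chain gets finitely many nonzero values, and the clocks decrease until they reach $-1$. From then on, $f=1$ generates only the next step up. The choice $f=\lambda$ generates the next step down, and one walk that continues straight up.

Let $\varphi_\ell$ be the part of $\varphi$ at vertex $\ell$. Chain by chain, we have $\varphi_{\ell+1}=\bA_\ell\varphi_\ell$. Since \eqref{eq:cost} is finite, $\varphi_{L+1}$ vanishes on walks with nonnegative clocks. Therefore,
\[
\langle\varphi_1,\bs I-\bs\Pi^T\bs P^T\rangle=1-\langle\varphi_{L+1},\bs P^T\rangle=1.
\]

Now take a nonempty walk $w$ that ends at $\ell$ with clock $t$. Among $w$ and the walks generated from it, sum $\varphi^2$ over those that end at vertex $1$. By induction from the leaves and \eqref{eq:cost}, the sum is $\varphi(w)^2a_\ell(t)$ if the last step of $w$ is down, and $\varphi(w)^2b_\ell(t)$ if it is up. At the root, this gives $\|\varphi_1\|^2=1+b_1(N)$, and Cauchy--Schwarz proves \eqref{eq:dual}. \qed

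\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Here, $\lambda$ is semicircular, so $\beta_k=1$ and $[\lambda f]_k=[f]_{k-1}+[f]_{k+1}$ for $k\ge1$. After a shift of the index, the terms $k\ge2$ of each problem \eqref{eq:cost} form the other problem at time $t_1$. If $\sigma_t=\sF_\ell$, the new value of $a_{\ell+1}$ is thus $a_\ell+b_\ell$. If $\sigma_t=\sB_\ell$, the new value of $b_\ell$ is $\min_x\{b_{\ell+1}(1+x)^2+a_{\ell+1}x^2\}$. So the general recursion is exactly \eqref{eq:SE}.

\emph{Lower bound.} By monotonicity, $a_{\ell+1}\le a_\ell+b_\ell$ and $1/b_\ell\ge1/a_{\ell+1}+1/b_{\ell+1}$ at all times. For $\ell<L$, let $\eta_\ell=b_\ell/a_{\ell+1}$. Then $\eta_\ell<1$ and
\begin{equation}\label{eq:ginter}
s_\ell\le\frac{\eta_\ell}{1-\eta_\ell}\le s_{\ell+1}.
\end{equation}
Define the weights
\[
\omega_\ell=(L-\ell+1)^2+(L-\ell)^2,\qquad
\bar\omega_\ell=\frac{\omega_\ell-\omega_{\ell+1}}{\log(\omega_\ell/\omega_{\ell+1})},
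\]
and the potential
\[
\Phi=\sum_{\ell=1}^L\omega_\ell s_\ell+\sum_{\ell=1}^{L-1}\bar\omega_\ell\log(1-\eta_\ell).
\]

We claim that, for $\ell<L$, $\omega\in\{\omega_\ell,\omega_{\ell+1}\}$ and $x>-1$,
\begin{equation}\label{eq:one}
\bar\omega_\ell\log(1+x)-\omega x\le1.
\end{equation}
The maximum over $x$ is $\bar\omega_\ell\log(\bar\omega_\ell/\omega)-\bar\omega_\ell+\omega$. Write $\omega_\ell/\omega_{\ell+1}=e^{2u}$. For both choices of $\omega$, the maximum equals
\[
\bar\omega_\ell\Big(\log\frac{\sinh u}{u}+u\coth u-1\Big)\le\bar\omega_\ell\Big(\frac{u^2}6+\frac{u^2}3\Big).
\]
With $j=L-\ell$, we have $\omega_\ell-\omega_{\ell+1}=4j$, so the right side is $ju$. Finally,
\[
e^{2u}=\frac{1+1/j+1/(2j^2)}{1-1/j+1/(2j^2)}\le e^{2/j},
\]
which proves \eqref{eq:one}.

Next, we show that each step increases $\Phi$ by at most $1$. Consider a step on edge $\ell<L$. It multiplies $1-\eta_\ell$ by some factor $1+x$.
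\begin{itemize}
\item For $\sB_\ell$, we have $x\le0$, and $b_\ell$ grows by $-x(a_{\ell+1}-b_\ell)\le-xa_\ell$. Hence, $s_\ell$ grows by at most $-x$.
\item For $\sF_\ell$, we have $x\ge0$, and $\eta_\ell$ drops by $x(1-\eta_\ell)$. The ratio $s_{\ell+1}$ drops in the same proportion as $\eta_\ell$, hence by at least $x$, by \eqref{eq:ginter}. (If $\eta_\ell=0$, then $x=0$ and $s_{\ell+1}$ does not increase.)
\end{itemize}
No other term changes, so \eqref{eq:one} applies in both cases. The step $\sF_L$ leaves $\Phi$ unchanged. The step $\sB_L$ increases $s_L$ by at most $1$, as $a_{L+1}\le a_L+b_L$, and $\omega_L=1$.

Since $\Phi$ starts at $0$, we have $\Phi\le N_L(\eps)$ at the end of the schedule of Theorem \ref{thm:gen}. At that time, \eqref{eq:ginter} gives $s_\ell\ge s_*$ and $1-\eta_\ell\ge1/(1+s_{\ell+1})$. Let $\psi_\ell(x)=\bar\omega_\ell\log(1+x)-\omega_{\ell+1}x$. This function is concave, vanishes at $0$, and is at most $1$. Thus, $\psi_\ell(x)\le\psi_\ell(s_*)+1$ for $x\ge s_*$. Using $\bar\omega_\ell\le\omega_\ell$, we obtain
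\begin{align*}
\Phi&\ge\omega_1s_*-\sum_{\ell<L}\psi_\ell(s_{\ell+1})\\
&\ge\big(s_*-\log(1+s_*)\big)\sum_{\ell\le L}\omega_\ell-L.
\end{align*}
As $\sum_\ell\omega_\ell=(2L^3+L)/3$, this is the stated bound.

\emph{State evolution.} It is known that \eqref{eq:SE} tracks \eqref{eq:AMP} \cite{manoel,xu}; we include a short check. Let $\sU$ and $\sD$ be the isometries that append an up or a down step to the basis vectors $e_w$. Then $\bA_\ell=\sU+\sD^*$ at vertex $\ell$, $\bA_\ell^T=\sD+\sU^*$ at vertex $\ell+1$, and $\bx^{\ell+1}=\sU\bx^\ell$. We claim that, in $\mathcal H$,
\begin{align*}
\br^{\ell+1}&=\sU\hat\bx^\ell,&\|\bx^\ell-\hat\bx^\ell\|^2&=1/a_{\ell+1},\\
\bh^\ell&=b_\ell\bx^\ell+\sD\bv^\ell,&\|\bv^\ell\|^2&=b_\ell.
\end{align*}
These identities hold initially. They imply that $\bx^\ell-\br^\ell$ has squared norm $1/a_\ell$ and is orthogonal to the range of $\sD$. After $\sF_\ell$,
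\[
\bx^\ell-\hat\bx^\ell=\frac{a_\ell(\bx^\ell-\br^\ell)-\sD\bv^\ell}{a_\ell+b_\ell},\qquad\sD^*\hat\bx^\ell=\frac{\bv^\ell}{a_\ell+b_\ell},
\]
which gives the first line. After $\sB_\ell$,
\[
\bv^\ell=b_\ell\sU(\bx^\ell-\hat\bx^\ell)+\frac{a_{\ell+1}}{a_{\ell+1}+b_{\ell+1}}\sD\bv^{\ell+1},
\]
without the last term if $\ell=L$. This gives the second line.

\emph{Upper bound.} After each full iteration, $a_{\ell+1}=p_\ell:=1+b_1+\cdots+b_\ell$, and the error is $1/p_1$. The next iteration replaces all the $b_\ell$ simultaneously by $(1/p_\ell+1/b_{\ell+1})^{-1}$. This map is monotone in $(b_1,\ldots,b_L)$, so it suffices to find a subsolution.

Let $c_\ell=\ell+\cdots+L$ and $c_{L+1}=0$. For $t\ge L$, set
\[
\tilde p_\ell(t)=\prod_{k\le\ell}\max\{1,t/c_k\},\quad\tilde b_\ell(t)=\tilde p_\ell(t)(1-c_\ell/t)_+.
\]
Then $\tilde b_\ell=\tilde p_\ell-\tilde p_{\ell-1}$ and $\tilde b_\ell(L)=0$. The map sends $\tilde b(t)$ to the vector with entries $\tilde p_\ell(t)(1-c_{\ell+1}/t)_+$. If $c_\ell\ge t+1$, then $\tilde b_\ell(t+1)=0$. Otherwise,
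\begin{align*}
\frac{\tilde b_\ell(t+1)}{\tilde p_\ell(t)}
&\le\Big(1+\frac1t\Big)^{\ell-1}\Big(1-\frac{\ell-1}t-\frac{c_{\ell+1}}t\Big)\\
&\le e^{(\ell-1)/t}\Big(1-\frac{\ell-1}t\Big)\Big(1-\frac{c_{\ell+1}}t\Big)\\
&\le1-c_{\ell+1}/t.
\end{align*}
So $b\ge\tilde b(T+L)$ after $T$ iterations, and the error is at most $c_1/(T+L)$. Taking $T=\lceil c_1/\eps\rceil-L\le c_1/\eps$, at $2L$ products per iteration, completes the proof. \qed

\subsection{Tools for general spectra}\label{app:diff}

For $z>0$, let $G=1/(1+z\lambda^2)$ and $S(z)=1/\E G-1$. Since $\mathbb P(\lambda=0)=0$, the function $S$ is an increasing bijection of $(0,\infty)$. Differentiating,
\begin{equation}\label{eq:nu}
\frac{d\log S}{d\log z}=1-\nu(z),\quad\nu(z)=\frac{\operatorname{Var}G}{\E G\,(1-\E G)}\in(0,1).
\end{equation}
Hence, $\theta(s)=S^{-1}(s)/s$ is strictly increasing. Its limits are $\theta(0+)=1$ and $\theta(\infty)=\E\Lambda^{-2}$. By Cauchy--Schwarz,
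\begin{equation}\label{eq:var}
\begin{aligned}
\min_{\E f=1}\E[(1+z\lambda^2)f^2]&=1+S(z),\\
\min_{\E\lambda f=1}\E[(1+z\lambda^2)f^2]&=z+z/S(z).
\end{aligned}
\end{equation}
The minimizers are proportional to $G$ and $\lambda G$. They are uniform limits of even and of odd polynomials, respectively.

In Lemmas \ref{lem:order} and \ref{lem:diff}, the schedule has length $N$ and starts with $\sB_L\cdots\sB_1$. At time $L$, we then have $a_\ell=1$ and $b_\ell>0$ for all $\ell$. In each later step, we let the variable that changes move continuously to its new value. We write $N^\ell(t)$ for the number of letters $\sF_\ell,\sB_\ell$ among the first $t$.

\begin{lemma}\label{lem:order}
From time $L$ on, including during the steps,
\begin{equation}\label{eq:inter}
s_1\le S(z_1)\le s_2\le S(z_2)\le\cdots\le s_L\le S(z_L),
\end{equation}
where $S(z_L)=\infty$. Consequently, for $k\le\ell\le L$,
\begin{equation}\label{eq:growth}
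b_\ell\ge s_k\,\theta(s_k)^{\ell-k},\qquad a_\ell\le\theta(s_\ell)^{\ell-1}.
\end{equation}
Moreover, for all $t\ge0$, with the times $t_k$ that define $b_\ell(t)$,
\begin{equation}\label{eq:chris}
b_\ell(t)\le\sum_{k=2}^{N^\ell(t)+1}\pi_k(0)^2a_\ell(t_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell<L$. Replacing every $t_k$ by $t$ can only increase \eqref{eq:cost}. After adding the term $k=0$, the sum becomes $a_\ell\E[(1+z_\ell\lambda^2)f^2]$. By \eqref{eq:var}, we get $b_\ell\le a_\ell S(z_\ell)$ and $a_{\ell+1}\le b_{\ell+1}/S(z_\ell)$. This is \eqref{eq:inter} at integer times. By \eqref{eq:nu}, the ratio of two consecutive terms of \eqref{eq:inter} is monotone in each variable, so the inequalities also hold during the steps.

Next, $b_{\ell+1}/b_\ell=z_\ell/s_\ell\ge\theta(s_\ell)$ and $a_{\ell+1}/a_\ell=z_\ell/s_{\ell+1}\le\theta(s_{\ell+1})$. Together with $b_k\ge s_k$, this gives \eqref{eq:growth}.

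For \eqref{eq:chris}, take $f=\sum_{k\le N^\ell(t)+1}\pi_k(0)\pi_k$. Evaluating \eqref{eq:three} at zero shows that $[\lambda f]_k=0$ for $k\le N^\ell(t)$. For larger $k$, we have $t_k=-1$ and $b_{\ell+1}(t_k)=0$.
\end{proof}

Let $X_\ell(M)$ be the total increase of $\log a_\ell$ that takes place while $s_\ell\le M$. The next lemma is the diffusive bound.

\begin{lemma}\label{lem:diff}
Let $0<\delta<M$ and $\nu_*=\min\{\nu(z):\delta\le S(z)\le eM\}$. Then
\[
\sum_{\ell\le L}X_\ell(M)\le L^2\log\theta(\delta)+\sqrt{ND}+D,
\]
where $D=(2L/\nu_*)\log(eM/\delta)\log\theta(eM)$.
\end{lemma}

\begin{proof}
Let $m(v)=\int_\delta^{eM}\mathbf 1\{v<s\}\,ds/s$, which is nonincreasing. Define the energy
\[
\mathcal E=\sum_{\ell=1}^{L-1}\Big(\int_{z_\ell}^\infty m(S(v))\frac{dv}v-\int_{s_{\ell+1}}^\infty m(v)\frac{dv}v\Big).
\]
Each term is nonnegative, because $s_{\ell+1}\ge S(z_\ell)$ and $d\log S(v)\le d\log v$. At time $L$, we have $z_\ell=s_{\ell+1}$. As $S(v)\le v$, each term is then at most
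\[
\int_0^\infty\big(m(S(v))-m(v)\big)\frac{dv}v=\int_\delta^{eM}\log\theta(s)\frac{ds}s.
\]
So the initial energy is at most $\nu_*D/2$.

The energy does not involve $b_1$ or $a_{L+1}$. For $2\le\ell\le L$, \eqref{eq:inter} gives
\begin{align*}
\partial\mathcal E/\partial\log b_\ell&=m(s_\ell)-m(S(z_{\ell-1}))\le0,\\
\partial\mathcal E/\partial\log a_\ell&=m(S(z_\ell))-m(s_\ell)\le0.
\end{align*}

Suppose that step $t$ increases such an $a_\ell$. Consider the part of the step during which $s_\ell\in[\delta,M]$, and let $x_t$ be its length in $\log a_\ell$. On this part, the gap $\Delta=\log(S(z_\ell)/s_\ell)\ge0$ increases at rate $\nu(z_\ell)$, which is at least $\nu_*$ while $\Delta\le1$. (For $\ell=L$, the gap is infinite.) Also, $m(s_\ell)-m(S(z_\ell))\ge\min\{\Delta,1\}$. Hence, the energy drops by at least
\[
\int_0^{x_t}\min\{\nu_*x,1\}\,dx\ge\frac{\nu_*}2\min\{x_t^2,x_t\}.
\]
It follows that $\sum_t\min\{x_t^2,x_t\}\le D$. By Cauchy--Schwarz, $\sum_tx_t\le\sqrt{ND}+D$.

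Finally, \eqref{eq:growth} shows that $\log a_\ell\le L\log\theta(\delta)$ whenever $s_\ell<\delta$. This bounds the remaining increase in each layer.
\end{proof}

For the upper bounds, we use ML-VAMP steps with a polynomial in place of the matrix inverse, an idea also used in \cite{mamp}. Call an element of $\mathcal H$ \emph{downward} if it is a combination of vectors $e_w$ whose last step is down, and \emph{upward} if it is a combination of the other $e_w$. We keep two estimates $\br^\ell,\by^\ell$ of $\bx^\ell$, whose errors are upward and downward, respectively. Initially, $\br^\ell=0$ has squared error $1$, and $\by^{L+1}=\by$ has error zero.

\begin{lemma}\label{lem:moves}
Let $\br^\ell$ and $\by^{\ell+1}$ have squared errors at most $1/a$ and $1/b$, and let $\bs d=\by^{\ell+1}-\bA_\ell\br^\ell$.

(a) If $q$ is an odd polynomial with $\E\lambda q=1$, then $\by^\ell=\br^\ell+q(\bH_\ell)\bs d$ has a downward error, of squared norm at most $\E(1-\lambda q)^2/a+\E q^2/b$.

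(b) If $q$ is an even polynomial with $\E q=1$, then $\br^{\ell+1}=\by^{\ell+1}-q(\bH_\ell)\bs d$ has an upward error, of squared norm at most $\E(\lambda q)^2/a+\E(1-q)^2/b$.

(c) Let $0<z=b/a\le Z$ and $\xi\in(0,1)$. With $\deg q\le C_Z\log(2/\xi)$, these two bounds can be made at most $e^\xi/(aS(z))$ and $e^\xi S(z)/b$, respectively.
\end{lemma}

\begin{proof}
The errors $u=\br^\ell-\bx^\ell$ and $v=\by^{\ell+1}-\bx^{\ell+1}$ are supported on disjoint sets of $\ell$-heads. The new errors are $(1-\lambda q)(\bH_\ell)u+q(\bH_\ell)v$ and $(\lambda q)(\bH_\ell)u+(1-q)(\bH_\ell)v$. Their norms follow from the description of $\bH_\ell$ on chains. All four polynomials have mean zero, so only positions $k\ge1$ occur, and the last step is on edge $\ell$. This proves (a) and (b).

The two bounds equal $(J-z)/b$ and $(J-1)/b$, where $J=\E[(1+z\lambda^2)q^2]$. By \eqref{eq:var}, their minima are $1/(aS(z))$ and $S(z)/b$. Let $|\lambda|\le\lambda_+$, and set
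\[
\rho(\lambda)=\frac{z(\lambda_+^2-\lambda^2)}{1+z\lambda_+^2},\qquad0\le\rho\le\bar\rho:=\rho(0).
\]
Multiplying either minimizer in \eqref{eq:var} by $1-\rho^k$ gives a polynomial of degree less than $2k$. After normalization, $J$ exceeds its minimum by a factor at most $(1-\bar\rho^k)^{-2}$. For $z\le Z$, both minima in \eqref{eq:var} are bounded and $\bar\rho$ is bounded away from $1$, so the excess is $O(\bar\rho^k)$. Moreover, $z/S(z)\ge1$, and $S(z)\ge z/\theta(S(Z))$ is at least a constant times $\bar\rho$. The relative excess of both bounds is thus $O(\bar\rho^{k-1})$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Write $\Theta=\E\Lambda^{-2}\in(1,\infty)$, and fix a small $\xi>0$.

\emph{Upper bound.} Apply Lemma \ref{lem:moves}(a) for $\ell=L,\ldots,1$, with $\br^\ell=0$ and $q_\ell=(1-R_\ell)/\lambda$, where
\begin{align*}
R_\ell&=\frac1{K_{d_\ell}-1}\sum_{k=2}^{d_\ell}\pi_k(0)\pi_k,\\
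d_\ell&=\Big\lceil\frac{1+\xi}\gamma\Big(\ell\log\Theta+\log\frac1\eps+\xi L\Big)\Big\rceil.
\end{align*}
Since $R_\ell$ is even, $R_\ell(0)=1$ and $\E R_\ell=0$, the polynomial $q_\ell$ is admissible. For large $L$,
\[
\E R_\ell^2=1/(K_{d_\ell}-1)\le\eps\,\Theta^{-\ell}e^{-\xi L}.
\]
As $|\lambda|$ is bounded below, $\E q_\ell^2\le\Theta+O(e^{-\xi L/2})$. The squared error of $\by^1$ is therefore at most
\[
\sum_{\ell\le L}\E R_\ell^2\prod_{k<\ell}\E q_k^2\le2L\eps e^{-\xi L}\le\eps.
\]
We used at most $\sum_\ell d_\ell$ products. Letting $\xi\to0$ gives the upper bound.

\emph{Lower bound.} Take the schedule of Theorem \ref{thm:gen}, prefixed by $\sB_L\cdots\sB_1$, so that $N=N_L(\eps)+L$. In Lemma \ref{lem:diff}, $D=O(L)$ for fixed $\delta$ and $M$, and $\log\theta(\delta)\to0$ as $\delta\to0$. Thus, for every fixed $M$,
\begin{equation}\label{eq:small}
\sum_\ell X_\ell(M)=o(L^2+N).
\end{equation}

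We first bound the speed at which $b_\ell$ can grow. Fix $\gamma'>\gamma$, so that $C_0=\sum_{k\ge2}\pi_k(0)^2e^{-\gamma'(k-1)}$ is finite, and fix $M\ge\max\{C_0,1\}$. For a given layer $\ell$, let
\[
Y(t)=\max_{0\le t'\le t}a_\ell(t')\,e^{\gamma'(N^\ell(t)-N^\ell(t'))}.
\]
In \eqref{eq:chris}, we have $a_\ell(t_k)\le Y(t)e^{-\gamma'(k-1)}$. Indeed, if $t_k\ge0$, then $N^\ell(t)-N^\ell(t_k)\ge k$; if $t_k=-1$, take $t'=0$. Hence, $b_\ell(t)\le C_0Y(t)$.

Now, $Y(0)=1$, and each letter $\sF_\ell$ or $\sB_\ell$ multiplies $Y$ by $e^{\gamma'}$. Otherwise, $Y$ grows only when $a_\ell$ rises above its current value, and during this growth $s_\ell\le C_0\le M$. Therefore,
\begin{equation}\label{eq:speed}
\log b_\ell(N)\le\gamma'N^\ell(N)+X_\ell(M)+\log C_0.
\end{equation}

Next, let $k=\lceil\xi L\rceil$. We claim that, for large $L$, there is a time at which $s_k\ge\max\{M,s_*\}$. If $s_*\ge M$, the final time works, by \eqref{eq:inter}. Otherwise, $N=O(L^2)$ by the upper bound. Suppose that $s_k<M$ at all times. Then the same holds for all $\ell\le k$. With $s_0=1/\eps_0-1$, \eqref{eq:growth} gives
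\[
X_\ell(M)=\log a_\ell(N)\ge(\ell-1)\log\theta(s_0)+\log(s_0/M).
\]
The sum over $\ell\le k$ is $\Omega(L^2)$. This contradicts \eqref{eq:small} and proves the claim.

Apply \eqref{eq:growth} at that time, and note that $\max\{M,s_*\}\ge1/(2\eps)$. Since $b_\ell$ is nondecreasing, for all $\ell\ge k$,
\[
\log b_\ell(N)\ge\log\frac1{2\eps}+(\ell-k)\log\theta(M).
\]
Summing \eqref{eq:speed} over these layers, and using \eqref{eq:small}, we obtain
\[
\gamma'N\ge(1-\xi)^2\Big(\frac{L^2}2\log\theta(M)+L\log\frac1\eps\Big)-o(L^2+N),
\]
uniformly in $\eps\le\eps_0$. The lower bound follows by letting $M\to\infty$, $\gamma'\downarrow\gamma$ and $\xi\to0$.

\emph{The value of $\gamma$.} In \eqref{eq:K}, we may take $f$ even, that is, of degree $j=\lfloor d/2\rfloor$ in $\lambda^2$. By Lemma \ref{lem:markov}, $\E f^2$ and the maximum of $f^2$ on $[\lambda_0,\kappa\lambda_0]$ agree up to a factor $O(d^2)$. The least such maximum is $T_j\big(\frac{\kappa^2+1}{\kappa^2-1}\big)^{-2}$, by the extremal property of the Chebyshev polynomial $T_j$. This is of order $\big(\frac{\kappa-1}{\kappa+1}\big)^{2j}$. \qed

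\subsection{Proof of Theorem \ref{thm:edge}}\label{app:edge}

\emph{(a)} Choose $Z$ with $S(Z)=es_*$. In this part, $1/a_\ell$ and $1/b_\ell$ denote the current bounds on the squared errors of $\br^\ell$ and $\by^\ell$. As $\by^{L+1}$ is exact, we may always declare $b_{L+1}=Za_L$, so that $z_L=Z$. We maintain \eqref{eq:inter}, which ensures $z_\ell\le Z$, and we use Lemma \ref{lem:moves}(c) with $\xi=1/(4L)$. Each move costs $O(\log L)$ products.

Start from $a_\ell=1$. Apply move (a) for $\ell=L,\ldots,1$, and declare $b_\ell=S(b_{\ell+1})/2$. Then \eqref{eq:inter} holds, because $S(z)\le z$. Also, $\log b_\ell\ge-O(L)$, because $S(z)\ge z/\theta(es_*)$ for $z\le Z$.

As long as $s_1<s_*$, the product of the $2L-1$ consecutive ratios in \eqref{eq:inter} exceeds $e$. So one of them is at least $e^{2\xi}$.
\begin{itemize}
\item If it is $S(z_\ell)/s_\ell$, move (a) lets us multiply $b_\ell$ by $e^\xi$.
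\item If it is $s_{\ell+1}/S(z_\ell)$, move (b) lets us multiply $a_{\ell+1}$ by $e^\xi$.
\end{itemize}
The chosen ratio stays above $1$, and by \eqref{eq:nu} no other ratio decreases. Thus, \eqref{eq:inter} is preserved.

As in \eqref{eq:growth}, we always have $a_\ell\le\theta(es_*)^L$ and $b_\ell\le es_*a_\ell$. Each variable is hence multiplied $O(L^2)$ times, and $b_1=s_1\ge s_*$ after $O(L^3)$ moves. The error of $\by^1$ is orthogonal to $\bx^1$, so $\hat\bx=b_1\by^1/(1+b_1)$ has squared error at most $1/(1+b_1)\le\eps$.

\emph{(b)} As $z\to\infty$, the assumption on the density shows that $\E G$ is of order $z^{-\alpha/2}$. The same is true of $\E G^2$, which lies between $\frac14\mathbb P(z\lambda^2\le1)$ and $\E G$. Therefore, $\theta(s)$ grows at most polynomially, and $\nu(z)$ is bounded below on every interval $[z_0,\infty)$ with $z_0>0$.

Apply Lemma \ref{lem:markov} on a fixed interval $[0,x_0]$ where the density bound holds. If $\deg f\le d$ and $f(0)=1$, then $|f|\ge1/2$ on a subinterval of length $x_0/(4d^2)$. Its probability is at least an inverse polynomial in $d$. By \eqref{eq:K}, $K_d$ grows at most polynomially.

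Take the prefixed schedule of length $N=N_L(\eps)+L$, and let $M=K_{N+1}$. By part (a), $\log M=O(\log L)$. By \eqref{eq:chris}, $s_\ell\le M$ at all times. Then \eqref{eq:growth} gives
\[
X_\ell(M)=\log a_\ell(N)\ge(\ell-1)\log\theta(s_*)-O(\log L).
\]
Fix $\delta<1$ with $\log\theta(\delta)\le\frac14\log\theta(s_*)$. Lemma \ref{lem:diff} yields $\sqrt{ND}+D=\Omega(L^2)$, with $D=O(L\log^2L)$. Hence, $N=\Omega(L^3/\log^2L)$. \qed

\subsection{Useful lemmas}

\begin{lemma}\label{lem:free}
Under the assumptions of Section \ref{sec:ass}, let $\bs M$ be a fixed polynomial in the weights and their transposes. Then $\frac1n\operatorname{tr}\bs M$ converges in probability to a constant $\tau(\bs M)$, and the algebras generated by different layers are free under $\tau$. If $\bs g,\bs g'$ are standard Gaussian vectors, independent of each other and of the weights, then $\frac1n\bs g^T\bs M\bs g\to\tau(\bs M)$ and $\frac1n\bs g^T\bs M\bs g'\to0$ in probability.
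\end{lemma}

The first part is the asymptotic freeness of Haar orthogonal matrices \cite{vdn,cs}, and the second follows from Chebyshev's inequality. We use the following standard consequence of freeness. Let $P=P_k\cdots P_1$ and $Q=Q_j\cdots Q_1$, where each factor has trace zero and belongs to one layer, and adjacent factors belong to different layers. If the two sequences of layers coincide, then
\begin{equation}\label{eq:free}
\tau(P^TQ)=\prod_i\tau(P_i^TQ_i).
\end{equation}
Otherwise, $\tau(P^TQ)=0$.

\begin{lemma}\label{lem:haar}
Let independent Haar orthogonal matrices and their transposes be evaluated at finitely many adaptively chosen vectors. Given the results, the matrices remain independent, and each is uniform among the orthogonal matrices consistent with its evaluations.
\end{lemma}

This is the usual Haar conditioning lemma (see, e.g., \cite{vamp}), applied one evaluation at a time.

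\begin{lemma}\label{lem:markov}
Let $f$ be a polynomial of degree at most $d$, with $d\ge1$, and let $I$ be a compact interval. Then $|f|\ge\frac12\max_I|f|$ on a subinterval of length $|I|/(4d^2)$.
\end{lemma}

This follows from Markov's inequality $\max_I|f'|\le(2d^2/|I|)\max_I|f|$.

\end{document}
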